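# Which Faces Does the Aubin Criterion Need?

Claude

*Autonomous unpublished manuscript*

For a variational inequality over a polyhedral set, the Aubin criterion prescribes one solvability test for each pair of nested faces of the critical cone. We ask which tests can be omitted. A covering condition characterizes the families of pairs that still give the exact modulus of every regular problem. If the cone has $N$ faces and dimension $d\ge1$ modulo its lineality space, the smallest such families have $N/2$ members. The pairs whose dimensions differ by $k$ form such a family whenever $k\le\lceil d/2\rceil$.

For simplicial critical cones and $2\le k\le d$, these pairs decide regularity itself when $d\ge14k^2/\ln k$, and fail to do so when $d<2k$. For $k=2$ the exact threshold is $d=4$. In the same setting, the convexified tests for these pairs never decide regularity.

*Keywords:* Aubin criterion, strong regularity, variational inequality, critical cone, Q-matrix, P-matrix

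*2020 Mathematics Subject Classification:* 49J53, 90C31, 90C33, 52B05

## 1. Introduction

Our subject is the regularity of the mapping $\Phi=f+N_C$, where $C\subset\mathbb R^n$ is a convex polyhedron, $N_C$ is its normal cone mapping, and $f:\mathbb R^n\to\mathbb R^n$ is strictly differentiable at $\bar x$. Vectors carry the Euclidean norm and matrices the operator norm. The polar of a cone $P$ is $P^\circ$, and its span is $L_P$. Fix $\bar y\in\Phi(\bar x)$ and put
$$A=\nabla f(\bar x),\qquad K=T_C(\bar x)\cap[\bar y-f(\bar x)]^\perp .$$
Let $N$ be the number of faces of the critical cone $K$, and let $d$ be its dimension modulo the lineality space $K\cap(-K)$. We assume $d\ge1$.

We call $K$ *simplicial* if it has exactly $d$ facets. This is the case for complementarity problems, box constraints and Karush–Kuhn–Tucker systems. There $d$ counts the indices at which strict complementarity fails.

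By a *pair* we mean $T=(F_1,F_2)$, where $F_1\supset F_2$ are faces of $K$. Its *level* is $\dim F_1-\dim F_2$, and $\mathcal T_k$ is the family of all pairs of level $k$. With $K_T=F_1-F_2$, define
$$\alpha(A,T)=\sup_{\|r\|\le1}\inf\{\|u\|\mid u\in K_T,\ r-Au\in K_T^\circ,\ r-Au\perp u\},$$
$$\beta(A,T)=\sup_{\|r\|\le1}\inf\{\|u\|\mid u\in K_T,\ r-Au\in K_T^\circ\}.$$
The mappings $A+N_{K_T}$ are the graphical derivatives of the linearized problem near the reference point. Thus $\alpha$ is the inner norm of the inverse of such a derivative, and $\beta\le\alpha$ is its convexified counterpart. Each is finite exactly when the system defining it is solvable for every $r$.

Dontchev, Quincampoix and Zlateva [6, Theorems 1.2 and 1.4, Lemmas 4.2 and 4.3] showed that the modulus of metric regularity of $\Phi$ at $\bar x$ for $\bar y$ equals
$$\rho(A):=\operatorname{reg}(A+N_K)(0|0)=\max_T\alpha(A,T)=\max_T\beta(A,T).\tag{1}$$
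They concluded in [6, Theorem 4.4] that $\Phi$ is strongly regular if and only if $A+N_{K_T}$ is surjective for every pair $T$. For an orthant this amounts to $3^d$ tests. We ask which of them are needed, either to compute the modulus or to decide whether it is finite.

**Definition 1.1.** A nonempty family $\mathcal T$ of pairs is *exact* if $\rho(A)=\max_{T\in\mathcal T}\alpha(A,T)$ for every $A$ with $\rho(A)<\infty$. It is *decisive* if $\max_{T\in\mathcal T}\alpha(A,T)<\infty$ implies $\rho(A)<\infty$ for every $A$.

For a face $F$, write $F\in[T]$ when $F_2\subset F\subset F_1$, and in that case set
$$\Gamma(F,T)=(F-F_2)+(F_1^\circ\cap F^\perp).$$
The two summands lie in the orthogonal subspaces $L_F$ and $F^\perp$. For fixed $T$, these cones are the cells of the normal manifold of $K_T$ [17]. In particular, they cover $\mathbb R^n$ and have disjoint interiors.

Our first result describes all exact families.

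**Theorem 1.2 (Covering criterion).** *For a nonempty family $\mathcal T$ of pairs, the following are equivalent:*

(a) *$\mathcal T$ is exact;*

(b) *$\rho(A)=\max_{T\in\mathcal T}\beta(A,T)$ whenever $\rho(A)<\infty$;*

(c) *for every face $F\ne\{0\}$, the cones $\pm\Gamma(F,T)$ with $T\in\mathcal T$ and $F\in[T]$ cover $\mathbb R^n$.*

*Every decisive family has these properties.*

On an orthant, a pair of level $k$ imposes complementarity on a set of $k$ indices. Condition (c) then says the following: for each nonzero face $F$ and each two-coloring of the indices, some $T\in\mathcal T$ with $F\in[T]$ has a monochromatic index set. For general cones the criterion has these consequences.

**Theorem 1.3.**

(i) *The least number of pairs in an exact family is $N/2$. The least number in a decisive family lies between $N/2$ and $N-1$.*

(ii) *The family $\mathcal T_k$ is exact for $0\le k\le\lceil d/2\rceil$. If $K$ is, modulo its lineality space, a cone over a simple or a simplicial polytope, then no higher level is exact.*

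A pair of level $k$ occurs on a piece of dimension $n-k$ of the $n$-dimensional graph of $A+N_K$. For a regular problem, the upper limit in the Aubin criterion is therefore attained on a set of codimension $\lceil d/2\rceil$.

Whether a single level is decisive is a harder question, since $A$ is no longer assumed regular. Here the two expressions in (1) behave differently.

**Theorem 1.4 (One level suffices).** *Let $K$ be simplicial and let $2\le k\le d$.*

(i) *If $d\ge14k^2/\ln k$, then $\mathcal T_k$ is decisive.*

(ii) *If $d\le2k-1$, then $\mathcal T_k$ is not decisive.*

(iii) *The family $\mathcal T_2$ is decisive if and only if $d\ge4$.*

(iv) *There is always a matrix $A$ with $\rho(A)=\infty$ and $\beta(A,T)<\infty$ for all $T\in\mathcal T_k$.*

For $k\ge3$ we have not closed the gap between (i) and (ii). We also do not know whether (i) extends to nonsimplicial cones.

The closest earlier results concern levels zero and one. Exactness of $\mathcal T_0$ reflects the fact that the Lipschitz constant of a piecewise linear function is the largest norm of its pieces. Gfrerer and Outrata [9, 10] have carried this use of subspaces far beyond polyhedral problems. Decisiveness of $\mathcal T_1$ is a reformulation of Robinson's coherent orientation theorem [17]. The critical face condition of Dontchev and Rockafellar [7], revisited by Ioffe [11], expresses the finiteness of $\beta$ for all pairs. By (iv), on a simplicial cone that condition cannot be restricted to any single level $k\ge2$.

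On an orthant, regularity means that $A$ is a P-matrix [18], while the test of level $d$ asks that $A$ be a Q-matrix. The second class is strictly larger; see Murty [14], Kojima and Saigal [12], and [16] for recent descriptions of special cases. Cottle [3] identified the matrices passing all tests $(F,\{0\})$ as the strictly semimonotone ones. We know of no earlier characterization of exact families, and of no earlier result deducing regularity from solvability on a single level $k\ge2$.

Section 2 contains the matrix theorem behind Theorem 1.4. Theorem 1.2 is proved in Section 3. In Section 4 we apply these two results to obtain Theorems 1.3 and 1.4.

Besides (1), we use two known facts. For a face $F$, let $A_F:L_F\to L_F$ be $A$ followed by the orthogonal projection onto $L_F$, with the convention $\det A_{\{0\}}=1$.

**Theorem 1.5.**

(a) ([7, 17]) *Finiteness of $\rho(A)$ is equivalent to strong regularity. It holds if and only if the numbers $\det A_F$, over all faces $F$ of $K$, are all positive or all negative.*

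(b) (Radius theorem, [5] and [6, Theorem 4.5]) *The distance from $A$ to $\{B\mid\rho(B)=\infty\}$ is $1/\rho(A)$.*

## 2. A theorem on Q-matrices

The problem $\mathrm{LCP}(W,q)$ is to find $x\ge0$ with $w=Wx+q\ge0$ and $x\perp w$. The matrix $W$ is a *Q-matrix* if this problem is solvable for every $q$. It is a *P-matrix* if its principal minors are positive, or equivalently if there is exactly one solution for every $q$. We write $W_I$ for a principal submatrix, and $W_{Ij}$ and $W_{jI}$ for parts of a column and a row.

Suppose that all principal minors of $W$ are nonzero. For an index set $V$ with complement $U$, the *principal pivot* $W^V$ is obtained by exchanging $x_V$ and $w_V$ in the relation $w=Wx$:
$$W^V=\begin{pmatrix}W_V^{-1}&-W_V^{-1}W_{VU}\\ W_{UV}W_V^{-1}&W_U-W_{UV}W_V^{-1}W_{VU}\end{pmatrix}.$$
We use the following standard facts [4]. Pivoting preserves the classes P and Q. For $V\subset I$ it commutes with passing to the submatrix on $I$. Finally, with $\triangle$ denoting symmetric difference,
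$$(W^V)^S=W^{V\triangle S},\qquad \det(W^V)_S=\frac{\det W_{V\triangle S}}{\det W_V}.\tag{2}$$

**Theorem 2.1.** *Let $k\ge2$, and let $M$ be a $d\times d$ matrix with nonzero principal minors. Suppose that every $k\times k$ principal submatrix of every $M^V$ is a Q-matrix. If $d\ge14k^2/\ln k$, or if $k=2$ and $d\ge4$, then $M$ is a P-matrix.*

In the lemmas below $M$ satisfies the hypotheses of the theorem. A *tableau* is any of the matrices $M^V$, and $h=k-2$. We will show that one large P-submatrix forces the conclusion, and then find such a submatrix by counting.

**Lemma 2.2.** *Let $W$ be a tableau with $W_{jj}<0$.*

(a) *At most $h$ indices $i\ne j$ satisfy $W_{ji}\le0$.*

(b) *There is no set $I\not\ni j$ of $k-1$ indices such that $W_I$ is a P-matrix and $W_{Ij}\ge0$.*

**Proof.** If (a) fails, some $k\times k$ principal submatrix has a nonpositive row $j$. Its problem with $q=-e_j$ has no solution.

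If (b) fails, consider the problem on $I\cup\{j\}$ with $q=-e_j$. For any solution, $x_I$ solves $\mathrm{LCP}(W_I,x_jW_{Ij})$, so $x_I=0$ by uniqueness. But then $w_j=-1+W_{jj}x_j<0$. □

**Lemma 2.3.** *If some tableau has a principal P-submatrix of order at least $2k-2$, then $M$ is a P-matrix.*

**Proof.** Let $W$ be that tableau. Enlarge the index set to a maximal set $S$ for which $W_S$ is a P-matrix. Suppose that there is an index $j\notin S$. By maximality, $\det W_{V\cup\{j\}}<0$ for some $V\subset S$. After pivoting on $V$, we have $W_{jj}<0$, and $W_S$ is still a P-matrix.

By Lemma 2.2(b), at most $k-2$ entries of $W_{Sj}$ are nonnegative. Hence there is $I\subset S$ with $|I|=k$ and $W_{Ij}<0$. Let $\xi$ solve $\mathrm{LCP}(W_I,W_{Ij})$, and let $J$ be its support.

In the tableau $W^J$, column $j$ equals $\xi$ on $J$ and $W_I\xi+W_{Ij}$ on $I\setminus J$. It is therefore nonnegative on $I$. Its diagonal entry $W_{jj}+W_{jI}\xi$ is nonzero, and Lemma 2.2(b) shows that it is not negative. Thus
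$$W_{jI}\xi>|W_{jj}|.\tag{3}$$

Now $(W^{\{j\}})_I=W_I+W_{Ij}W_{jI}/|W_{jj}|$ is a Q-matrix. Let $x$ solve its problem with $q=W_{Ij}$. Then $x$ solves $\mathrm{LCP}(W_I,\tau W_{Ij})$, where
$$\tau=1+W_{jI}x/|W_{jj}|.$$
If $\tau\le0$, uniqueness gives $x=0$, so $\tau=1$. If $\tau>0$, uniqueness gives $x=\tau\xi$, and (3) yields $\tau>1+\tau$. Both cases are impossible. Hence $S$ contains every index, and $M$, being a pivot of $W$, is a P-matrix. □

Call two distinct indices $a,b$ *linked* in a tableau $W$ if $W_{aa}$, $W_{bb}$ and $\det W_{\{a,b\}}$ are all negative.

**Lemma 2.4.** *In any tableau, an index is linked to at most $\Delta:=4h+2$ others.*

**Proof.** Suppose that $b$ is linked to at least $4h+3$ indices. Each such index $a$ satisfies $W_{ab}W_{ba}>W_{aa}W_{bb}>0$. By Lemma 2.2(a), they include a set $S_1$ of at least $3h+3$ indices with $W_{ab}>0$ and $W_{ba}>0$.

Each row of $W_{S_1}$ has at most $h$ nonpositive off-diagonal entries. The same is therefore true of some column $l\in S_1$. Consequently,
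$$S_2=\{a\in S_1\setminus\{l\}\mid W_{al}>0\}$$
has at least $2h+2$ elements. Choose $a\in S_2$ maximizing $W_{la}/W_{ba}$, and call the maximum $\tau$. Lemma 2.2(a), applied to row $l$, gives $\tau>0$.

Put $J=\{a,b\}$. All entries of $W_J^{-1}$ are positive, and hence so are both entries of
$$(\xi_a,\xi_b)=(W_{la},W_{lb})W_J^{-1}.$$
From $\xi_aW_{aa}+\xi_bW_{ba}=W_{la}$ we obtain $\xi_b>\tau$. For $m\notin J$,
$$(W^J)_{lm}=W_{lm}-\xi_aW_{am}-\xi_bW_{bm}.$$
This is negative for $m=l$. It is also negative for each $m\in S_2\setminus\{a\}$ with $W_{am}>0$, because $W_{lm}\le\tau W_{bm}$. There are at least $(2h+1)-h=h+1$ such indices $m$. This contradicts Lemma 2.2(a) for row $l$ of $W^J$. □

Let $s(V)$ be the number of negative diagonal entries of $M^V$, and let $\bar s$ be its average over all $2^d$ sets $V$.

**Lemma 2.5.** *We have $\bar s\le6h+3$. If $k=2$, any two indices with negative diagonal entries in a tableau are linked.*

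**Proof.** Count the triples $(V,i,j)$ for which $i\ne j$ and both diagonal entries of $W=M^V$ are negative. By Lemma 2.4, at most $\Delta\sum_Vs(V)$ of them have $i,j$ linked.

The remaining triples satisfy $\det W_{\{i,j\}}>0$. By (2), the map $(V,i,j)\mapsto(V\triangle\{j\},i,j)$ is an involution on these triples. It replaces $W_{ij}$ by $W_{ij}/W_{jj}$, so at least half of them have $W_{ij}\le0$. By Lemma 2.2(a), there are at most $2h\sum_Vs(V)$ remaining triples. In particular, there are none when $k=2$.

Altogether,
$$\sum_Vs(V)(s(V)-1)\le(6h+2)\sum_Vs(V).$$
The Cauchy–Schwarz inequality now gives $\bar s^2\le(6h+3)\bar s$. □

The proof of the theorem combines the deletion method [1] with the idea of minimal sensitive blocks of Boolean functions [15].

**Proof of Theorem 2.1.** *Step 1. The case $d\ge14k^2/\ln k$.*

Call $S$ a *block at $V$* if it is inclusion-minimal among the sets with $\det(M^V)_S<0$. By (2), all nonempty principal minors of $(M^{V\triangle S})_S$ are then negative. Thus, in the tableau $M^{V\triangle S}$, the indices of $S$ have negative diagonal entries and are pairwise linked.

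For fixed $S$, the map $V\mapsto V\triangle S$ is a bijection. Choosing one index of $S$ and then the others among the indices linked to it, we see that the average number of blocks of size $t$ at $V$ is at most
$$\frac{\bar s}{t}\binom{\Delta}{t-1}.$$

Choose $V$ uniformly at random. Independently, form a set $I$ by including each index with probability $p=(\ln k)/(4k)$. Since $\bar s\le\frac32(\Delta+1)$ and $\Delta+1\le4k$, the expected number of blocks at $V$ contained in $I$ is at most
$$\sum_{t\ge1}\frac{\bar s}{t}\binom{\Delta}{t-1}p^t
=\bar s\,\frac{(1+p)^{\Delta+1}-1}{\Delta+1}\le\frac32(k-1).$$
The expected size of $I$ is $pd\ge7k/2$. Hence, for some $V$ and $I$, deleting one index from each block contained in $I$ leaves at least $2k$ indices. The remaining set contains no block, so it indexes a P-submatrix of $M^V$. Lemma 2.3 applies.

*Step 2. The case $k=2$, $d\ge4$.*

Suppose that $M$ is not a P-matrix. We claim that in every tableau, for $i\ne j$,
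$$W_{ii}W_{jj}\det W_{\{i,j\}}<0.\tag{4}$$
Otherwise, up to exchanging $i$ and $j$, the three factors have signs $(+,+,+)$, $(-,-,+)$ or $(+,-,-)$. Lemma 2.3 excludes the first pattern, and Lemma 2.5 excludes the second. In the third, pivoting on $i$ preserves the pattern and replaces $W_{ij}$ by $-W_{ij}/W_{ii}$. We may therefore assume $W_{ij}\ge0$, contrary to Lemma 2.2(b).

By (2) and (4), pivoting on one index preserves the sign of its diagonal entry and reverses all other diagonal signs. Fix four indices. Pivoting on three of them reverses the sign at the fourth and preserves the signs at those three. We can thus make all four diagonal entries negative. The four indices are then pairwise linked, which contradicts Lemma 2.4 because $\Delta=2$. □

## 3. Proof of Theorem 1.2

We will use the identity $K_T^\circ=F_1^\circ\cap F_2^\perp$.

**Lemma 3.1.** *Suppose that $\mathcal T$ satisfies* (c) *and that $B_F$ is singular for some face $F$. Then there is $T\in\mathcal T$ such that $\beta(A,T)\ge1/\|A-B\|$ for every $A$. In particular, $\beta(B,T)=\infty$.*

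**Proof.** Choose a unit vector $y\in L_F$ with $B^\top y\in F^\perp$. By (c), after replacing $y$ by $-y$ if necessary, we have $y+B^\top y\in\Gamma(F,T)$ for some $T\in\mathcal T$. Comparing components gives
$$y\in F-F_2\subset K_T,\qquad B^\top y\in F_1^\circ\cap F^\perp\subset K_T^\circ.$$
If $u\in K_T$ and $y-Au\in K_T^\circ$, then
$$1\le\langle y,Au\rangle\le\langle y,(A-B)u\rangle\le\|A-B\|\,\|u\|.$$
Taking $r=y$ in the definition of $\beta$ proves the claim. □

*Step 1. Proof of* (c) $\Rightarrow$ (b) $\Rightarrow$ (a).

Let $\rho(A)<\infty$. By Theorem 1.5, the regular matrices form an open set, and its boundary contains a matrix $B$ with $\|A-B\|=1/\rho(A)$. Some $\det B_F$ must vanish. Lemma 3.1 gives $T\in\mathcal T$ with $\beta(A,T)\ge\rho(A)$. Since $\beta\le\alpha\le\rho$ by (1), we obtain (b). The same inequalities show that (b) implies (a).

*Step 2. If* (c) *fails, then $\mathcal T$ is neither exact nor decisive.*

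Let $F\ne\{0\}$ be a face at which (c) fails. The uncovered vectors form a nonempty open cone. Choose $z$ in this cone, outside $F^\perp$ and outside each of the subspaces
$$(L_F\cap L_G)+(F^\perp\cap G^\perp),\qquad G\ne F\text{ a face of }K.\tag{5}$$
These subspaces are proper because distinct faces have distinct spans. Write $z=a+b$ with $a\in L_F$ and $b\in F^\perp$, and scale so that $\|a\|=1$. For $0\le t\le1$, define
$$A_t=(1+t)\,\mathrm{Id}-aa^\top+ab^\top-ba^\top.$$
Then
$$A_0a=-b,\qquad\langle A_tu,u\rangle=(1+t)\|u\|^2-\langle a,u\rangle^2.$$
Thus $(A_0)_F$ is singular, while $A_t$ is positive definite for $t>0$. By Theorem 1.5,
$$\rho(A_0)=\infty,\qquad 1/t\le\rho(A_t)<\infty\quad(t>0).\tag{6}$$

We claim that there is a constant $c$ such that
$$T\in\mathcal T,\quad t\in[0,1],\quad r\in A_tu+N_{K_T}(u)
\quad\Longrightarrow\quad\|u\|\le c\|r\|.\tag{7}$$
Suppose not. Normalization and compactness give $T\in\mathcal T$, $t\in[0,1]$ and a unit vector $u$ with $w:=-A_tu\in N_{K_T}(u)$. Since $u\perp w$, we must have $t=0$ and $(u,w)=\pm(a,b)$.

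The set $G=F_1\cap w^\perp$ is a face in $[T]$, and
$$u\in G-F_2,\qquad w\in F_1^\circ\cap G^\perp.$$
In particular, $a\in L_G$ and $b\in G^\perp$. Since $z$ avoids the subspaces (5), we get $G=F$. But then $z$ or $-z$ belongs to $\Gamma(F,T)$, contrary to the choice of $z$. This proves (7).

For $t>0$, the inclusion in (7) is solvable for every $r$ by strong monotonicity. The bound (7) lets us pass to the limit along a subsequence, so it is also solvable for $t=0$. Hence $\alpha(A_t,T)\le c$ for all $T\in\mathcal T$ and $t\in[0,1]$. In view of (6), the matrix $A_0$ shows that $\mathcal T$ is not decisive. The matrices $A_t$ with small $t>0$ show that it is not exact. □

## 4. Applications

We first apply the covering criterion to count the necessary tests. The lower bound follows Erdős's argument for two-colorings [8], with the angle-sum relation of McMullen [13] in place of counting sign vectors. For the upper bound we need a known consequence of shellability, see [2], of which we include a short proof.

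**Lemma 4.1.** *The faces of $K$ can be partitioned into pairs of level one.*

**Proof.** The faces of $K$ correspond to the faces of a polytope, including the empty face. We prove a stronger statement by induction on dimension. If an open half-space contains a vertex of a polytope $R$ and has no vertex on its boundary, then the faces contained in it can be matched so that in each pair one face is a facet of the other. For a point, match it with the empty face.

In general, tilt the half-space slightly so that it has the form $\{\ell<t\}$, where $\ell$ separates the vertices. Group its nonempty faces by their highest vertex $v$. Match the lowest vertex with the empty face.

For any other $v$, the group corresponds to the faces of the vertex figure at $v$ that lie in $\{\ell<\ell(v)\}$, again including the empty face. This half-space contains a vertex of the figure, since some edge at $v$ descends. The induction hypothesis matches the group. □

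**Proof of Theorem 1.3(i).** If $T$ has level one, its two cells are half-spaces. The partition in Lemma 4.1 therefore satisfies (c). So $N$ is even, and there is an exact family with $N/2$ members.

Conversely, let $\mathcal T$ be exact and let $\gamma$ be the standard Gaussian measure. Summing the covering condition over the nonzero faces gives
$$N-1\le2\sum_{T\in\mathcal T}\ \sum_{F\in[T]}\gamma(\Gamma(F,T))=2|\mathcal T|.$$
Since $N$ is even, $|\mathcal T|\ge N/2$. By Theorem 1.2, the same bound holds for decisive families.

For a pair $T$ of level one, let $\Pi$ be the projection onto $K_T$. The mapping $z\mapsto A\Pi z+z-\Pi z$ has the same range as $A+N_{K_T}$. It is linear on two complementary half-spaces, with determinants $\det A_{F_1}$ and $\det A_{F_2}$. Hence it is surjective exactly when these have the same nonzero sign.

The pairs of level one form a connected graph on the faces. By Theorem 1.5(a), any spanning tree is a decisive family with $N-1$ members. □

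Next we identify exact levels. This rests on a form of Radon's lemma.

**Lemma 4.2.** *Let $P$ be a polyhedral cone of dimension $r$ modulo its lineality space, and let $a\in L_P$. Then $a\in G-G'$ for some faces $G,G'$ whose codimensions in $P$ add up to at least $r$.*

**Proof.** After factoring out the lineality space, we may assume that $P$ is pointed. The polyhedron
$$\{(x,x')\in P\times P\mid x-x'=a\}$$
is nonempty and contains no line, so it has a vertex $(x,x')$. Let $G$ and $G'$ be the smallest faces containing $x$ and $x'$. A nonzero vector $e\in L_G\cap L_{G'}$ would permit both perturbations $(x,x')\pm\varepsilon(e,e)$. Hence $\dim G+\dim G'\le r$. □

**Proof of Theorem 1.3(ii).** Fix a face $F$, of dimension $r$ modulo the lineality space. Write an arbitrary vector as $z=a+b$ with $a\in L_F$ and $b\in F^\perp$.

The cone $K^\circ\cap F^\perp$ spans $F^\perp$ and has dimension $d-r$ modulo its own lineality space. Its faces are the cones $K^\circ\cap H^\perp$, where $H\supset F$ is a face of $K$. Such a face has codimension $\dim H-\dim F$.

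Applying Lemma 4.2 to this cone and to $F$, we find faces $G,G'\subset F\subset H,H'$ with
$$a\in G-G',\qquad b\in(K^\circ\cap H^\perp)-(K^\circ\cap H'^\perp),$$
such that the levels of $(H,G)$ and $(H',G')$ add up to at least $d$. These inclusions give
$$z\in\Gamma(F,(H',G')),\qquad -z\in\Gamma(F,(H,G)).$$
One of the two pairs has level at least $\lceil d/2\rceil$. Moving either member of a pair towards $F$ only enlarges $\Gamma(F,T)$, and this can be done one dimension at a time. Thus $\mathcal T_k$ satisfies (c) for each $k\le\lceil d/2\rceil$.

For the converse, let $\lceil d/2\rceil<k\le d$. Take $F$ corresponding to a vertex of the polytope in the simple case, or to a facet in the simplicial case. Then $F\ne\{0\}$, and both $F$ and $K-F$ are simplicial.

Consider the $r$ facet inequalities of $F$, applied to $a$. Add the $d-r$ inequalities $-\langle g_i,b\rangle\ge0$, where the vectors $g_i\in F^\perp$ generate $K-F$ modulo $L_F$. These involve $d$ independent linear forms in $z$. Each cell $\Gamma(F,T)$ of level $k$ is defined by the nonnegativity of $k$ of them.

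Choose $z$ at which $\lceil d/2\rceil$ forms are positive and the others are negative. Neither $z$ nor $-z$ lies in such a cell, so (c) fails. □

Finally, we combine the covering criterion with the results of Section 2.

**Proof of Theorem 1.4.** A substitution $u=B\tilde u$, with $B$ nonsingular, replaces $A$ by $B^\top AB$ and $K$ by $B^{-1}K$. It preserves the finiteness of $\alpha$, $\beta$ and $\rho$. We may therefore assume that
$$K=\mathbb R^m\times\mathbb R^d_+\times\{0\}.$$
The last coordinates impose no conditions and can be dropped.

Suppose that the leading $m\times m$ block of $A$ is nonsingular, and let $M$ be its $d\times d$ Schur complement. By Theorem 1.5(a), $\rho(A)<\infty$ if and only if $M$ is a P-matrix.

A pair of level $k$ corresponds to disjoint sets $V,I\subset\{1,\dots,d\}$ with $|I|=k$. The variables in $V$ are free, those in $I$ are nonnegative, and the others are zero. If $M_V$ is nonsingular, eliminating the free variables shows that
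$$\alpha(A,T)<\infty\iff(M^V)_I\text{ is a Q-matrix}.\tag{8}$$
Every matrix $M$ arises in this way from a block diagonal $A$.

*Step 1. Proof of* (i) *and of sufficiency in* (iii).

Let $\alpha(A,T)<\infty$ for all $T\in\mathcal T_k$. In both cases $d\ge2k$, so $\mathcal T_k$ satisfies (c) by Theorem 1.3(ii). Lemma 3.1 shows that every $A_F$ is nonsingular. Hence $M$ is defined and has nonzero principal minors.

For arbitrary $V$ and $|I|=k$, the matrix $(M^V)_I$ is a pivot of $(M^{V\setminus I})_I$. By (8), it is a Q-matrix. Theorem 2.1 now shows that $M$ is a P-matrix.

*Step 2. Proof of* (ii) *and of necessity in* (iii).

Let $E$ denote a matrix of ones of the appropriate order, and take
$$M=\frac{E}{k-1/2}-\mathrm{Id}.$$
For $k=2$ and $d=3$ this is a multiple of an example of Murty [14]. The principal minors of $M$ are nonzero. Its diagonal is negative, so it is not a P-matrix.

For disjoint $V,I$ with $|I|=k$, a direct computation gives
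$$(M^V)_I=E/\theta-\mathrm{Id},\qquad\theta=k-\tfrac12-|V|.$$
Since $|V|\le d-k\le k-1$, the number $\theta$ is a noninteger in $(0,k)$. We show that this matrix is a Q-matrix.

If $q\ge0$, take $x=0$. Otherwise let $q_j$ be the least component of $q$, and put $t_0=-q_j$. For $S\subset I$, define
$$\varphi_S(t)=\sum_{i\in S}(q_i+t)-\theta t.$$
Choose $S_0\subset I\setminus\{j\}$ with $|S_0|=\lfloor\theta\rfloor$. The affine functions $\varphi_{S_0}$ and $\varphi_{S_0\cup\{j\}}$ agree at $t_0$ and have slopes of opposite signs. One of them, say $\varphi_S$, therefore vanishes at some $t\ge t_0$.

Set $x_i=q_i+t$ on $S$ and $x_i=0$ elsewhere. Then $\sum_i x_i=\theta t$, so $w_i=q_i+t-x_i$. Both $x$ and $w$ are nonnegative, and they are complementary. By (8), every test of level $k$ is passed.

*Step 3. Proof of* (iv).

Let $M$ be the identity matrix with its first row replaced by $(-1,1,\dots,1)$. It is not a P-matrix. Given disjoint $V,I$ with $|I|=k$ and a vector $q$, we must find $x$ supported on $V\cup I$ such that
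$$x_I\ge0,\qquad(Mx+q)_V=0,\qquad(Mx+q)_I\ge0.$$
Put $x_i=-q_i$ on $V\setminus\{1\}$ and $x_i=t$ on $I\setminus\{1\}$. If $1\in V$, determine $x_1$ from the first equation. Otherwise put $x_1=0$. Since $k\ge2$, the set $I\setminus\{1\}$ is nonempty, and all the inequalities hold for large $t$. Thus $\beta(A,T)<\infty$ for every $T\in\mathcal T_k$. □
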